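# Consumer Control with Unverifiable Tastes: Unraveling under Monopoly, Pooling under Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent work finds that consumers who control verifiable data can use it to obtain lower prices. We ask what remains of this conclusion when tastes also include a small unverifiable shock, realized after disclosure. We assume that the consumer can reveal her data exactly and that a firm shown her exact data holds passive beliefs. With independent, full-support, log-concave shocks of any size, every equilibrium with deterministic offers has a full-information outcome. This holds for any number of firms and for general menus with transfers. With logit shocks, a single-product monopoly unravels in mixed equilibria as well, and consumer surplus vanishes with the shocks. Our main result is that competition reverses this conclusion. In the Hotelling model, or with two or more firms and values that have a positive continuous density on a cube, let the consumer privately certify any closed set that contains her data. As logit shocks vanish, the best equilibrium consumer surplus converges to the information-design optimum. Only an arbitrarily small share of consumers need face random prices.

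## 1 Introduction

Privacy regulation rests largely on the idea that consumers should decide who sees their data. The classical objection is unraveling: those who gain from disclosure disclose, and silence exposes the rest (Grossman, 1981; Milgrom, 1981). Ali, Lewis, and Vasserman (2023), henceforth ALV, show that this objection fails for personalized pricing. Consumers can form pools that lower prices, and no one gains from leaving her pool. Ali, Kleiner, and Zhang (2026) go further for the case of one seller. With sufficiently rich evidence, disclosure approximates every payoff of information design.

Both results rely on an indifference. The consumer at the bottom of a pool holds down its price, and she gains nothing from belonging to it. She stays because revealing her data would gain her nothing either. But data rarely determine willingness to pay exactly. Once they leave some uncertainty, even a fully informed firm concedes a rent, and the indifference breaks.

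This paper asks: *if data predict tastes almost perfectly, but not perfectly, how much is control over data worth to consumers?* The answer depends sharply on whether the seller has a competitor.

**A Preview:** We add a taste shock of scale $\sigma>0$ to the model of ALV. The consumer learns the shock only after she has decided what to disclose. A firm that is shown her exact data expects that she has treated other firms as her type does in equilibrium.

Our first result is an unraveling theorem that needs no order on types (Proposition 1). If shocks are independent with positive log-concave densities, every equilibrium with deterministic offers has an outcome of the game in which the data are public. Firms may offer arbitrary menus, and their costs may depend on the consumer's type. For a single-product monopolist facing logit shocks, randomization changes nothing (Proposition 2).

Our main result concerns two or more single-product firms with logit shocks, in either of the competitive markets studied by ALV. If the consumer can certify any closed set of types, some equilibria approach the highest consumer surplus that any information structure can deliver (Propositions 3 and 4). For logit shocks and this evidence, the limits of the highest consumer surplus as $\sigma\to0$ are as follows.

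| | One firm | Two or more firms |
|---|---|---|
| Equilibria with deterministic prices | Zero | Full-information surplus |
| All equilibria | Zero | Information-design optimum |

The force behind the main result is that *one firm's random price protects the other firm's pool*. Suppose a consumer usually faces a high price at the rival and occasionally a very low one. A firm that identified her would bet on the high price and charge her a lot, so she strictly prefers to stay in its pool. Yet she is marginal whenever the rival's price is low, so she holds down the pool's price. The difficulty is that the rival must be willing to randomize, and its own pool must resist unraveling. We close this circle with an arbitrarily small mass of consumers.

**Implications:** In ALV, rich evidence and competition are substitutes, because either one lets consumers gain. With small logit shocks, no evidence technology that permits full disclosure helps against a single-product monopolist. Adding one competitor restores the entire value of commitment. The pools that achieve this are finely constructed, however, so the result describes what coordination could achieve.

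**Relationship to Literature:** ALV construct equilibria with deterministic prices. They leave open how well consumers can do under competition, citing the difficulty of mixed pricing. We determine the limiting value over all equilibria, for a larger message space than theirs and with shocks that eliminate the pooling in their constructions.

Pram (2021) characterizes when evidence permits Pareto gains under adverse selection. Ali, Kleiner, and Zhang (2026) assume one receiver, and a sender who never strictly gains from full revelation. They show that their payoff set survives standard refinements and a small probability of lacking evidence. Propositions 1 and 2 identify a perturbation that it does not survive. Proposition 4 recovers the sender's commitment payoff with several receivers, although their assumption on full revelation fails.

The logic of Proposition 2 is that of Grossman (1981) and Milgrom (1981). General unraveling theorems, such as those of Okuno-Fujiwara, Postlewaite, and Suzumura (1990) and Seidmann and Winter (1997), use ordered types. Proposition 1 instead uses a firm's ability to add a uniform fee. Its model of menus with additive shocks comes from Armstrong and Vickers (2001) and Rochet and Stole (2002). The full-information outcome is that of Thisse and Vives (1988) and Rhodes and Zhou (2024). The information-design benchmark is due to Bergemann, Brooks, and Morris (2015, 2025), and we use their 2015 theorem as an input.

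Our results follow a pattern seen elsewhere. A small friction destroys an outcome in pure strategies (Diamond, 1971; Bagwell, 1995), and mixing brings it back (Burdett and Judd, 1983; van Damme and Hurkens, 1997). Here mixing serves a different purpose: it makes the revenue from a single consumer double-peaked.

**Outline:** Section 2 gives two examples. Section 3 sets out the model and the unraveling results. Section 4 treats competition, and Section 5 concludes. Proofs are in the Appendix.

## 2 Two Examples

### 2.1 A Monopolist

Let the consumer's data $t$ be uniform on $[0,1]$, and let her value be $t$ plus a logistic shock of scale $\sigma$. When $\sigma=0$, uniform pricing gives her an expected surplus of $1/8$. ALV raise it to $1/6$ with the pools $(1/2,1]$, $(1/4,1/2]$, and so on, each priced at its lower end. Information design yields $1/4$.

Now let $\sigma=0.01$. The seller's optimal price for the top pool is about $0.52$. If he learns that $t$ is just above $1/2$, he charges about $0.46$, because he wants to be nearly sure of a sale. Types near $1/2$ therefore leave the pool. The same happens at the bottom of whatever remains.

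**Observation 1.** *For every $\sigma>0$, every equilibrium has full-information prices. As $\sigma\to0$, consumer surplus tends to zero.*

### 2.2 Two Firms on a Line

Let firms $L$ and $R$ sit at the ends of $[-1,1]$. The consumer's location is uniform, and her value for a product is $V\geq3$ less her distance from it. Without shocks, her average payment is $2$ under uniform pricing and $1$ under full information. It is $3/4$ in ALV's equilibrium with all-or-nothing evidence and $2/3$ in their equilibrium with interval evidence. Each firm can guarantee itself $1/4$, so no information structure brings it below $1/2$.

**Observation 2.** *Suppose the consumer can certify any closed set. As logit shocks vanish, the average payment tends to $1$ in equilibria with deterministic prices. Along other equilibria it tends to $1/2$, and the allocation becomes efficient.*

To see the role of random prices, take a pool that $R$ prices at $0.50$. Consider a member who prefers $R$ by $0.49$. Suppose that $L$ quotes her $0.20$ with probability $0.99$ and $0.01$ otherwise. She is then willing to pay $R$ either $0.69$ or $0.50$. If she revealed herself, $R$ would charge nearly $0.69$, so she stays. But a small increase in the pool's price loses her with probability about $0.01$. In a small pool, a thin band of such consumers deters the increase.

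## 3 Why Deterministic Offers Unravel

### 3.1 Environment

**The Market.** There are $n\geq1$ firms, each selling one product at zero cost. The consumer's type $t=(t_1,\dots,t_n)$ is her verifiable data. It is drawn from a distribution $\mu$ on a compact set $T\subset\mathbb R^n_+$. Option $0$ is not to buy, with $t_0=p_0=0$. Her payoff from option $i$ is $u_i+\sigma\epsilon_i$, where $u_i=t_i-p_i$.

Except in Section 3.2, the shocks $\epsilon_0,\dots,\epsilon_n$ are independent standard Gumbel variables, centered at mean zero and independent of $t$. Choice probabilities and her expected payoff are then
$$s_i(u)=\frac{e^{u_i/\sigma}}{\sum_{k=0}^n e^{u_k/\sigma}},\qquad U(u)=\sigma\log\sum_{k=0}^n e^{u_k/\sigma}.$$
When $t$ is common knowledge, the pricing game has a unique pure equilibrium (Caplin and Nalebuff, 1991). We call it the *full-information outcome*. Let $t_{(1)}$ and $t_{(2)}$ be the highest and second highest of $t_0,\dots,t_n$.

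**Evidence.** Type $t$ can send the messages in a set $\mathcal M(t)$. We assume only that it includes the message $\{t\}$, which no other type can send. This covers both technologies in ALV. Evidence is **unrestricted** if $\mathcal M(t)$ consists of all closed subsets of $T$ that contain $t$, as in Ali, Kleiner, and Zhang (2026).

**Timeline and Equilibrium Concept.** The consumer observes $t$ and privately sends a message to each firm. Firms simultaneously set prices $p_i\geq0$, possibly at random. She then observes the shocks and chooses an option.

An *equilibrium* is a perfect Bayesian equilibrium with **passive beliefs** after full revelation. That is, a firm that receives $\{t\}$, on or off the path, believes that the other firms received type $t$'s equilibrium messages. If type $t$ randomizes, any belief concentrated on her optimal message profiles is allowed. Passive beliefs are standard in games with private communication (McAfee and Schwartz, 1994). Beliefs after other off-path messages need only respect the evidence.

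### 3.2 Unraveling in Markets with Transfers

Our first result holds in a much larger class of markets. Let the type space be arbitrary. Let the shocks be independent of the type and of each other, with positive log-concave densities on $\mathbb R$.

An *offer* by firm $i$ specifies, for each type $t$, her utility $u(t)$ before the shock and the firm's margin $\pi(t)$ if she chooses that firm. She chooses at most one firm. We make two assumptions.

- **(A1)** Adding a fee $d>0$ to an offer $(u,\pi)$ yields another offer, $(u-d,\pi+d)$.
- **(A2)** There is a number $S_i(t)$ such that every offer has $u(t)+\pi(t)\leq S_i(t)$. For each $t$ and each positive margin, some offer attains this bound at $t$ with that margin.

Posted prices satisfy these assumptions with $S_i(t)=t_i$. So do menus of qualities, bundles, or contracts with quasilinear payoffs, provided that an efficient item exists for each type. Costs may depend on the type.

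**Proposition 1.** *Assume (A1), (A2), and shocks as above, with any $\sigma>0$. Consider an equilibrium in which offers are deterministic functions of messages and margins are integrable. For almost every $t$, the offers that type $t$ receives form an equilibrium of the game in which $t$ is common knowledge.*

Each consumer gets at least the utility that the firm would give her if it knew her type. By log-concavity, the firm would weakly gain by raising its fee on each of them. It can raise the fee on all of them at once without knowing who is who. So no one can be getting more.

### 3.3 Randomization Does Not Help Against a Monopolist

Return to posted prices and logit shocks.

**Proposition 2.** *Let $n=1$ and $\sigma>0$. In every equilibrium, mixed or pure, almost every type is quoted her full-information price with probability one. Consumer surplus tends to zero as $\sigma\to0$.*

### 3.4 Discussion

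The timing matters for these results. Because the consumer does not yet know her shock, the seller cannot treat revelation as a signal of it. This fits consent that is given before a particular purchase is considered.

The results also assume free disclosure and exact optimization. The gain that starts the unraveling vanishes with $\sigma$. We therefore make no claim about a disclosure cost that stays fixed while $\sigma\to0$.

## 4 How Competition Restores Pooling

We study the two competitive markets of ALV, with logit shocks.

- **The cube.** Here $n\geq2$, $T=[\underline t,\overline t]^n$ with $0\leq\underline t<\overline t$, and $\mu$ has a positive continuous density.
- **The line.** Here $n=2$ and $t=(V-1-\ell,\,V-1+\ell)$, where $V\geq2$ and $\ell$ has a positive continuous density on $[-1,1]$.

The density need not be symmetric or log-concave.

### 4.1 The Information-Design Benchmark

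Let $w_i=t_i-\max_{k\neq i}t_k$ be firm $i$'s advantage, where $k$ includes the outside option. Define
$$\Pi_i=\max_{p\geq0}\;p\,\mu(w_i\geq p),\qquad CS^D=\mathbb E[t_{(1)}]-\sum_{i=1}^n\Pi_i .$$
Without shocks, $\Pi_i$ is what an uninformed firm earns against rivals that charge zero. The value $CS^D$ is the consumer optimum of Bergemann, Brooks, and Morris (2025). It strictly exceeds $\mathbb E[t_{(2)}]$, the limit of consumer surplus under full information.

**Proposition 3.** *For every $\delta>0$ and all sufficiently small $\sigma$, consumer surplus is at most $CS^D+\delta$ in every equilibrium. This holds for every evidence technology, and also if firms instead observe arbitrary signals about $t$.*

### 4.2 Disclosure Attains the Benchmark

**Proposition 4.** *Consider the cube or the line, with logit shocks and unrestricted evidence. For every $\delta>0$ and all sufficiently small $\sigma>0$, there is an equilibrium in which:*

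1. *consumer surplus is at least $CS^D-\delta$;*
2. *the consumer does not randomize, and the types who face a random price have mass less than $\delta$;*
3. *every other type is at least as well off as under full information.*

*Hence the supremum of equilibrium consumer surplus converges to $CS^D$ as $\sigma\to0$.*

These are exact equilibria for each small $\sigma$. By Proposition 1, the mass in part 2 cannot be reduced to zero by making prices deterministic. Surplus would then fall to its full-information level.

### 4.3 Constructing the Equilibrium

We start from a nearly optimal segmentation of each firm's own customers and cut it into many small pieces. Each piece is placed in a *block* that involves two firms, $i$ and $j$.

Within a block, firm $i$ has a *main pool* $A_i$ with a fixed price $q_i$. It also has a *lottery pool* $L_i$, in which it usually charges $h$, sometimes a much lower price $y$, and very rarely $y/2$. Firm $j$ has two such pools as well. Four kinds of consumers fill them.

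The **base** is the piece of the segmentation. Its members join $A_i$ and reveal themselves to all other firms, which quote nearly zero. The price $q_i$ lies slightly below their lowest advantage, so they strictly prefer to stay.

The **edge** keeps firm $i$ from raising that price. Its members join $A_i$ and $L_j$, like the consumer in Section 2.2. They also make $y$ an optimal price for firm $j$. They stay in $L_j$ for the chance of paying $y/2$.

The **bridge** keeps firm $j$ from raising its lowest price, $y/2$. Its members join both lottery pools, and they are marginal when $j$ charges $y/2$ while $i$ charges $y$. If either firm identified them, it would bet on its rival charging $h$. Thus each lottery protects the bottom of the other, and no further pool is needed.

The **center** also joins both lottery pools. It is a small Hotelling market that makes $h$ optimal.

One constraint shapes the design. A consumer who is marginal for one firm is marginal for the other, so the edge must satisfy both firms at once. Let $D(x)$ be its normalized demand for firm $j$ at price $yx$, with $D(1)=1$. Firm $j$ is willing to charge $y$ if $D(x)\leq1/x$. To first order in $y$, firm $i$ is willing to charge $q_i$ if $D(x)\geq2-x$. Demand must therefore lie between a hyperbola and its tangent, and there is room to place it there.

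The edge, bridge, and center have total mass of order $y$. Their cost to consumers vanishes as $y\to0$.

## 5 Conclusion

Models of consumer control usually identify data with willingness to pay. Separating the two by a small logit shock changes the conclusions. Against a single-product monopolist, control then delivers the full-information outcome. Against competing firms, with unrestricted evidence, it can deliver nearly as much as commitment to an optimal information structure.

The positive result has two limits. First, full revelation remains an equilibrium, so consumers still need to coordinate. Second, our pools depend on $\mu$ and $\sigma$ and are not convex. We do not know how much random prices can achieve with all-or-nothing or convex evidence.

## A Appendix

### Proof of Proposition 1

The consumer's payoff is strictly increasing in each $u_j$, and she chooses each message separately. So every optimal message profile of type $t$ yields the same utility $u_j(t)$ from firm $j$, namely the highest available.

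Fix $i$ and $t$. Let $s(u)$ be the probability that she chooses $i$ when it offers utility $u$ and its rivals offer $u_{-i}(t)$. Since $\epsilon_i$ has a positive, continuous, bounded density, $s'$ is positive, continuous, and bounded uniformly in $t$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $s$ is log-concave, and $H=s/s'$ is nondecreasing.

After the message $\{t\}$, firm $i$ expects its rivals to offer $u_{-i}(t)$. By (A2), it leaves a utility $u^*$ that maximizes $(S_i(t)-u)s(u)$. Thus $S_i(t)-u^*=H(u^*)$. The consumer can send $\{t\}$, so her equilibrium utility $u=u_i(t)$ is at least $u^*$. The equilibrium margin $\pi$ therefore satisfies
$$\pi\;\leq\;S_i(t)-u\;\leq\;S_i(t)-u^*\;=\;H(u^*)\;\leq\;H(u).\tag{1}$$

Let firm $i$ add a fee $d$ after every message. By dominated convergence, the right derivative of its profit at $d=0$ is
$$\mathbb E\big[s(u)-\pi s'(u)\big]=\mathbb E\big[s'(u)\,(H(u)-\pi)\big].$$
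This cannot be positive, and by (1) the integrand is nonnegative. So (1) holds with equality almost surely. Then $u=u^*$ and $\pi=S_i(t)-u^*$, which makes each firm's offer a full-information best response. ∎

### Proofs of Propositions 2 and 3

**Lemma 1.** *In the logit model:*

*(a) Firm $i$'s revenue from type $t$ against prices $p_{-i}$ has positive slope below a price $b_i(t,p_{-i})$ and negative slope above it. The function $b_i$ is continuous, bounded, and nondecreasing in $p_{-i}$.*

*(b) At any prices, type $t$'s payoff plus the firms' revenue from her is at most $t_{(1)}+\sigma\log(n+1)$.*

*(c) Her full-information payoff tends to $t_{(2)}$ as $\sigma\to0$, uniformly in $t$.*

*Proof.* Marginal revenue is
$$s_i\,\big[1-p_i(1-s_i)/\sigma\big].\tag{2}$$
The term $p_i(1-s_i)$ increases in $p_i$, decreases in $p_{-i}$, and is at least its value when rivals are absent. This gives (a).

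The function $U$ is convex with gradient $s$. So $U(t-p)+\sum_i p_is_i\leq U(t)$, which gives (b).

For (c), one of her two best options has a share of at most $1/2$. By (2), its price is at most $2\sigma$, so her payoff is at least $t_{(2)}-2\sigma$. A firm with $w_i>0$ can earn $w_i-o(1)$ by charging $\max\{w_i-\sqrt\sigma,0\}$. With (b), this gives the upper bound. ∎

*Proof of Proposition 2.* After $\{t\}$ the seller charges $b_1(t)$. Consider an on-path message, and let $a$ be the lowest price in the support of his response. Revenue is continuous in price, so $a$ is optimal. Every sender has $a\leq b_1(t)$, since otherwise she would reveal herself. Marginal revenue at $a$ is therefore nonnegative for every sender, and positive unless $b_1(t)=a$. Hence $b_1(t)=a$ for almost every sender. Such a sender would reveal herself if the price exceeded $a$ with positive probability. The last claim follows from Lemma 1(c), because $t_{(2)}=0$. ∎

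*Proof of Proposition 3.* Firm $i$ can ignore its information and charge a price $p$ that attains $\Pi_i$. Its demand is at least what it would be if all rivals charged zero. Since $w_i$ is atomless, this lower bound tends to $\mu(w_i\geq p)$. So the firm earns at least $\Pi_i-o(1)$, and Lemma 1(b) completes the proof. ∎

### Proof of Proposition 4

Let $\Delta=\max_T w_i$, which equals $\overline t-\underline t$ on the cube and $2$ on the line. Fix a small $\eta>0$.

A *population* is a measure $\lambda\mu$ with a Borel weight $\lambda:T\to[0,1]$. We first allow a type to be divided among populations. Step 4 removes this division.

#### Step 1: The target segmentation

We use the following consequence of Theorem 1 of Bergemann, Brooks, and Morris (2015). A market with finitely many positive values can be split into finitely many segments such that the lowest value in each is an optimal price, and total revenue equals the uniform monopoly revenue.

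Call a nonzero population $\nu$ a *segment of firm $i$ with price $\bar q$* if it is concentrated on $\{w_i\geq\bar q\}$ and $\bar q\in(0,\Delta)$ is the unique maximizer of $p\,\nu(w_i\geq p)$.

**Lemma 2.** *Each firm $i$ has finitely many segments, with weights summing to at most $1-\eta$, such that*
$$\sum_\nu\int(w_i-\bar q)\,d\nu\;\geq\;\mathbb E[w_i^+]-\Pi_i-O(\eta).$$

*Proof.* Discard types with $w_i<\eta$. Round the other values of $w_i$ down to the grid $\eta(1+\zeta)^k$, where $\zeta=\eta^2/2$. Apply the cited theorem, dividing each grid cell proportionally. Total revenue is at most $\Pi_i$.

Take a resulting part with mass $M$ and lowest rounded value $v$. Let $v'$ be the first grid point that is at least $(1+\eta)v$, and let $b$ be the mass with $w_i<v'$. Optimality of $v$ gives $v'(M-b)\leq vM$, so $b>\eta M/2$.

Multiply the weight on $\{w_i\geq v'\}$ by $1-\eta$. At the true values, any price $p\geq v'$ now earns at most
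$$(1-\eta)(1+\zeta)vM\;<\;(1-\eta)vM+\eta bv .$$
The right side is the revenue at $v$. So the largest optimal price $\bar q$ lies in $[v,v')$. It is below $\Delta$ because $w_i$ is atomless.

Discard the types below $\bar q$, and multiply all weights by $1-\eta$. The result is a segment with price $\bar q$. Since $v'-v\leq2\eta\Delta$, these changes cost $O(\eta)$ in total surplus. ∎

Segments of different firms lie in disjoint sets.

#### Step 2: The blocks

Choose $h>0$ so that $h$ and all segment prices are below $\Delta-5h$. Let $\beta=\min\{1/100,\;h/(8\Delta)\}$. For distinct firms $i$ and $j$, define
$$G_{ij}=\{t:\ \min(t_i,t_j)\geq t_k+2h\text{ for all }k\in\{0,\dots,n\}\setminus\{i,j\}\}.$$
A type lies in this set for at most one unordered pair.

Under $\mu$ restricted to $G_{ij}$, the difference $z=t_i-t_j$ has a density $f_{ij}$ that is bounded away from zero on $|z|\leq\Delta-5h$. On the line, all such types lie in $G_{ij}$. On the cube, consider types whose smaller coordinate among $t_i,t_j$ lies in $[\underline t+3h,\underline t+4h]$ and whose coordinates outside $\{i,j\}$ are below $\underline t+h$. The *population with density $\rho(z)$* has weight $\rho(z)/f_{ij}(z)$ on $G_{ij}$ and zero elsewhere.

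We use two fixed shapes. The first is
$$D(x)=\frac{1-\tfrac19(x-\tfrac12)^2(x-1)^2}{x}\quad\text{on }[\tfrac14,\tfrac52],\qquad D(x)=0\quad\text{for }x\geq\tfrac52 .$$
It is continuous, and $g=-D'$ is positive and bounded on $[1/4,5/2)$. The function $xD(x)$ attains its maximum of $1$ only at $1/2$ and $1$, with negative second derivative at both. Moreover, on $[1/4,5/2]$,
$$D(x)-(2-x)=\frac{(x-1)^2}{x}\Big[1-\tfrac19(x-\tfrac12)^2\Big].\tag{3}$$
So $D(x)>2-x$ for all $x\geq1/4$ other than $1$, and $D''(1)>0$.

The second shape is $k(v)$, which equals $1$ for $|v|\leq1/2$, equals $2$ for $1/2<|v|\leq3/4$, and is zero elsewhere. Put $K(v)=\int_v^\infty k$.

Cut each segment into many identical pieces by dividing its weight. For a piece belonging to firm $i$, with price $\bar q_i$ and mass $m_i$, choose any $j\neq i$ and set
$$\varphi=\frac{m_i}{\beta\bar q_i}.$$
The piece is the *base of $i$* in this block.

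Choose $\bar q_j\in(0,h/2)$. Let the *base of $j$* be the auxiliary population with density $\beta\varphi$ on $t_j-t_i\in[\bar q_j,2\bar q_j]$. It is a segment of firm $j$ with price $\bar q_j$ and mass $m_j=\beta\varphi\bar q_j$. Both bases thus have the same $\varphi$, and the rest of the construction is symmetric in $i$ and $j$.

Take small parameters $y<h/20$, $\kappa<1/4$, and $\alpha<\beta$. The *prescribed prices* are as follows.

- In $A_i$, firm $i$ charges $q_i=\bar q_i-y/4$.
- In $L_i$, it charges $y/2$, $y$, and $h$ with probabilities $\alpha$, $\beta$, and $1-\alpha-\beta$.

The block contains the populations below, together with the mirror images of the first three.

| Population | Location | Density in $z$ | Message to $i$ | Message to $j$ |
|---|---|---|---|---|
| Base of $i$ | $w_i\geq\bar q_i$ | as above | $A_i$ | $\{t\}$ |
| Edge of $i$ | $z=q_i-yx$, $\;\frac12+\kappa<x\leq\frac52$ | $\varphi g(x)$ | $A_i$ | $L_j$ |
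| Bridge of $j$ | $z=y-yx$, $\;\frac12-\kappa\leq x\leq\frac12+\kappa$ | $\varphi g(x)/\beta$ | $L_i$ | $L_j$ |
| Center | $-\frac34h\leq z\leq\frac34h$ | $\dfrac{\varphi y^2\,k(z/h)}{(1-\beta)h^2}$ | $L_i$ | $L_j$ |

Everyone sends $\{t\}$ to the remaining firms.

To make the prescribed prices exactly optimal, we allow six adjustments and their six mirror images.

- The base of $i$ is scaled by $1+\tau_0$.
- In the edge of $i$ and the bridge of $j$, we replace $D$ by $D+\sum_{l=1}^4\tau_l\psi_l$, and change $g$ accordingly. The $\psi_l$ are smooth and compactly supported in $(1/4,2)$. They are chosen so that their values and slopes at $1/2$ and $1$ form an invertible matrix.
- The function $k$ is raised by $\tau_5$ where $h/2<t_j-t_i\leq3h/4$.

Write $\tau\in\mathbb R^{12}$ for all the adjustments.

#### Step 3: The firms' incentives

The revenue functions of a block's four pools form a *system*. Each is affine in $\tau$. In every system below, the coefficients are continuous in price, vanish at infinity, and are twice continuously differentiable near the prescribed prices.

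We impose twelve affine equations. Revenue must have zero slope at the eight prescribed prices, and it must be equal across the three prices of each lottery pool. Call a system **regular at $\tau$** if:

- $\tau$ is the unique solution of these equations;
- at $\tau$, the prescribed prices are the only maximizers in each pool;
- revenue has a negative second derivative at each of them.

Regularity is stable. Suppose the coefficients change by a small amount, both uniformly and in $C^2$ near the prescribed prices. Then the equations have a unique solution near $\tau$. At that solution, revenue is strictly concave around each prescribed price, with zero slope at it. Elsewhere revenue stays below its value at those prices. So the new system is regular.

**Lemma 3.** *Choose $y,\kappa,\alpha,\sigma>0$ in this order, each sufficiently small given its predecessors. Let the firms that receive $\{t\}$ play a pricing equilibrium against the prescribed prices. Then the block's system is regular at some $\tau$, which can be made arbitrarily small.*

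*Proof.* When $\sigma=0$, we define demand through willingness to pay. A base type is willing to pay $w_i$ to firm $i$. Any other member of the block is willing to pay $z+p_j$ to firm $i$ and $p_i-z$ to firm $j$.

*(i) An idealized system.* Set $\kappa=\alpha=\sigma=0$, so that the bridges are empty. Add to $L_j$ fictitious consumers with willingness to pay $yx$ and density $\varphi g(x)$, for $x\in[1/4,1/2]$. Use the adjusted $g$, and do the same for $L_i$.

At the price $p=hv$ and with no adjustment, firm $j$'s revenue from the center is $\varphi y^2$ times
$$vK(v-1)+\frac{\beta}{1-\beta}\,vK(v-y/h).\tag{4}$$
The first term equals $v(2-v)$ on $[1/2,3/2]$ and is at most $7/8$ elsewhere. In particular, it is at most $0.96$ for $v\leq4/5$. The second term is below $0.02$, and it vanishes for $v>4/5$. So (4) has its unique maximum, $1$, at $v=1$, with second derivative $-2$. Only the center buys at prices above $5y/2$.

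At $p=yx$ with $x\leq5/2$, expression (4) is $O(y)$ in $C^2$ as a function of $x$. Revenue in $L_j$ is therefore
$$\varphi y^2\big[xD(\max\{x,\tfrac14\})+O(y)\big].\tag{5}$$

Next let $R$ be revenue in $A_i$, and consider $p=q_i+yd$ with $-2\leq d\leq1/4$. The whole base buys. The whole edge buys when $j$ charges $h$. When $j$ charges $y$, the edge types with $x\leq1-d$ buy. Demand thus differs from its value at $q_i$ by $\beta\varphi y\,[1-D(1-d)]$. Since $\beta\varphi=m_i/\bar q_i$,
$$\frac{R(q_i+yd)-R(q_i)}{m_iy}=d+1-D(1-d)+O(y),\tag{6}$$
uniformly and in $C^2$ near $d=0$. By (3), the leading term has its unique maximum at $d=0$, with negative second derivative. At $d=1/4$ it is below $-0.08$.

The twelve equations are block triangular, and we solve them in order.

- The slope of $L_j$ at $h$ depends only on its own $\tau_5$, and it forces $\tau_5=0$.
- Given both values of $\tau_5$, the four equations at $y/2$ and $y$ determine $\tau_1,\dots,\tau_4$. By (5), these are $O(y)$.
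- The slope of $A_i$ at $q_i$ then determines $\tau_0$. By (6), it is $O(y)$.

Hence (5) and (6) remain valid at the unique solution. For small $y$, it follows that $L_j$ has exactly the prescribed maximizers. It also follows that $q_i$ is the only maximizer in $A_i$ on $[q_i-2y,\bar q_i]$. All the second derivatives are negative.

It remains to check the other prices in $A_i$. Below $q_i-2y$ demand is constant, so revenue is increasing. Above $\bar q_i$, revenue from the base is below its value at $\bar q_i$, and the edge has mass at most $3\varphi y$. So if $0\leq p-\bar q_i\leq m_i/(100\varphi)$, then
$$R(p)-R(q_i)\leq-0.07\,m_iy+0.03\,m_iy<0.$$
At still higher prices, revenue from the base falls short of its maximum by an amount bounded away from zero as $y\to0$, because $\bar q_i$ is its unique optimal price. Revenue from the edge is $O(y)$. The idealized system is therefore regular for small $y$. Fix such a $y$.

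*(ii) Adding the bridges.* Let $\kappa>0$, and keep only the fictitious consumers with $x<1/2-\kappa$. Firm $i$ charges $y$ with probability $\beta$. In that event, the bridge of $j$ exactly replaces the demand in $L_j$ of the removed consumers, those with $|x-1/2|\leq\kappa$.

Every other contribution of the two bridges to $L_j$ has mass $O(\kappa)$. Its willingness to pay is within $\kappa y$ of $h-y/2$, $3y/2$, or $h+y/2$, and so is bounded away from the prescribed prices. Likewise, $A_i$ loses a mass $O(\kappa)$ whose willingness to pay is bounded away from $q_i$. By stability, the system is regular for small $\kappa$.

Now delete the remaining fictitious consumers. This changes revenue only at prices below $y/2-\kappa y$, and there it lowers revenue. So the system stays regular.

*(iii) Adding the lowest price.* Let $\alpha>0$. This adds $\alpha$ times a fixed function to each coefficient. We check that the function is smooth near the prescribed prices by listing willingness to pay when the rival charges $y/2$.

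- For the edge in $A_i$, it is below $q_i-\kappa y$.
- For the bridge of $j$ in $L_j$, it is at most $\kappa y$.
- For the bridge of $i$ in $L_j$, it has a smooth density on $[y-\kappa y,\,y+\kappa y]$.
- For the center, its density is constant near each prescribed price.

By stability, the system is regular for small $\alpha$.

*(iv) Adding the shocks.* Take a type in one of the populations and a firm $l$ to which she reveals herself. She always has a prescribed offer worth at least $t_l+y/4$. For small $\sigma$, firm $l$'s share is therefore below $1/3$ at all prices. By (2), its revenue rises on $[0,\sigma]$ and falls beyond $3\sigma/2$. In between, the second derivative is the expectation of
$$-\frac{s_l(1-s_l)}{\sigma}\Big[2-\frac{p_l(1-2s_l)}{\sigma}\Big]<0.$$
By Brouwer's theorem, the informed firms have a pure equilibrium with prices in $[\sigma,3\sigma/2]$. The equilibrium correspondence has a closed graph in $t$, so we can fix a Borel selection. It does not depend on $\tau$.

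Let $\Lambda$ be the logistic distribution function. Outside the bases, a consumer with willingness to pay $W$ buys at price $p$ with probability $\Lambda\big((W-p)/\sigma-\gamma\big)$. Here $\gamma$ accounts for the options other than $i$ and $j$. It does not depend on $p$. It satisfies $0\leq\gamma\leq ne^{-h/\sigma}$, because the rival's prescribed offer beats each of those options by at least $h$.

Up to an error that vanishes in $C^2$, demand from these populations is thus the demand in (iii) convolved with a logistic kernel of scale $\sigma$. It converges to that demand uniformly, and in $C^2$ near the prescribed prices.

Demand from a base converges uniformly because $w_i$ is atomless. Near $q_i$ it converges in $C^2$ to a constant, because $w_i\geq q_i+y/4$. Revenue at high prices is exponentially small. Stability completes the proof. ∎

#### Step 4: From populations to closed sets

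We first check that all the blocks fit within $\mu$.

1. Cut the segments finely enough that each edge, bridge, and auxiliary base has weight below $\eta/8$. This is possible because their densities are $O(\varphi/\beta)$, and cutting makes $\varphi$ small.
2. Choose the auxiliary prices so that the intervals $[\bar q_j,2\bar q_j]$ are disjoint across blocks.
3. Choose the values of $y$ small, with each block's value less than a fifth of the previous block's.

An edge lies in $[\bar q_i-11y/4,\;\bar q_i-3y/4]$, and a bridge has $|z|\in[y/4,\,3y/4]$. So the edges are mutually disjoint, and so are the bridges. The centers have weights of order $y^2$. With $\tau$ small, the weights of all populations sum to at most $1-\eta/4$.

We use the following form of Lyapunov's theorem (Dvoretzky, Wald, and Wolfowitz, 1951). Let $\mu$ be atomless, and take finitely many weights $\lambda_r\geq0$ with $\sum_r\lambda_r\leq1$. For bounded Borel functions $\Phi_r$ with values in Euclidean spaces, there are disjoint Borel sets $E_r\subseteq\{\lambda_r>0\}$ with $\int_{E_r}\Phi_r\,d\mu=\int\lambda_r\Phi_r\,d\mu$.

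**Lemma 4.** *If $\sum_r\lambda_r\leq c<1$, the sets can be chosen compact.*

*Proof.* Apply the theorem to the weights $\lambda_r/c$. We can then treat each $r$ separately, with a Borel set $C$ and a weight $\lambda\leq c<1$ on it.

Fix $\rho>0$, and choose $\theta<1$ above both $c$ and $1-\rho$. The theorem gives $E\subseteq C$ with $\theta\int_E\Phi=\int_C\lambda\Phi$. Choose bounded functions $f_1,\dots,f_l$ such that the vectors $\int_Ef_a\Phi$ form a basis of the space $\{\int_Ef\Phi:\ f\text{ bounded}\}$.

Take a compact $C'\subseteq E$ with $\mu(E\setminus C')$ small. The vectors $\int_{C'}f_a\Phi$ are still a basis of that space, and $\theta\int_{E\setminus C'}\Phi$ is a small vector in it. So we can add a small combination of the $f_a$ to $\theta$ and obtain a weight $\lambda'$ with
$$\int_{C'}\lambda'\Phi=\int_C\lambda\Phi,\qquad 1-\rho\leq\lambda',\qquad\sup\lambda'<1 .$$
Repeat this step with $\rho\to0$. The resulting compact sets are nested, and their weights tend uniformly to one. Their intersection has the required integral. ∎

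Fix a small $\sigma$. For each population, let $\Phi_r(t)$ list the constant $1$, the advantages $w_i(t)$, and type $t$'s contribution to the revenue of each pool that the population joins. Record that contribution and its first two derivatives on a finite grid of prices that includes the prescribed ones.

For fixed $\sigma$, these contributions have uniformly bounded third derivatives and vanish uniformly at high prices. With a long and fine grid, Lemma 4 therefore replaces the populations by disjoint compact sets whose revenue functions are as close to the original ones as stability requires. The twelve equations of each block still hold exactly. So the prescribed prices remain optimal.

Define each pool's message to be the union of the compact sets that join it. It is closed, and only its members can send it. Types outside all the sets reveal themselves to every firm and pay full-information prices. Beliefs on the path follow Bayes' rule, and all prices on the path are optimal.

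#### Step 5: The consumer's incentives

If a firm unexpectedly receives $\{t\}$, it holds passive beliefs and charges a best response, selected measurably.

*Other off-path messages.* By Lemma 1(a) and Tarski's theorem, the monotone map $P\mapsto\big(\max_{t\in T}b_i(t,P_{-i})\big)_i$ has a largest fixed point $P$. Each full-information price vector lies below its own image, and hence below $P$. Moreover, $P_i\geq\max_tb_i(t,0)$, which tends to $\Delta$ as $\sigma\to0$. So for small $\sigma$, every price that firm $i$ charges on the path is at most $P_i$.

Suppose firm $i$ receives a message $M$ that is neither a singleton nor one of its pools. It believes that the type maximizes $b_i(t,P_{-i})$ on $M$, and that she sent $T$ to its rivals. It charges $\max_{t\in M}b_i(t,P_{-i})$. This is optimal, because each rival $l$ answers $T$ with $P_l$.

By Lemma 1(a), this price is at least the price after $\{t\}$, for every $t\in M$. So we need only check deviations in which a member of a pool reveals herself.

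*Base types.* If such a type reveals herself to firm $i$, its price tends to $w_i\geq q_i+y/4$ as $\sigma\to0$, uniformly in her type. She is worse off.

*Edge, bridge, and center types.* Let $u_i$ and $u_j$ be the possibly random utilities that the block's two firms offer her on the path. We claim that if she reveals herself to one of them, it offers at most the *lowest* utility that the other ever offers, plus a term that vanishes uniformly as $\sigma\to0$.

If the other firm's price is deterministic, she is an edge type with a known willingness to pay $yx\geq y/2$. The informed firm's optimal price tends to that amount.

Otherwise, suppose that firm $i$ is informed and firm $j$ uses its lottery. In the limit, prices up to $z+y$ earn at most $\max\{z+y,0\}$. Prices $p$ between $z+y$ and $z+h$ earn $(1-\alpha-\beta)p$. Since $h/4\leq z+h\leq\Delta$ and $2\beta\Delta\leq h/4$,
$$(1-\alpha-\beta)(z+h)\;\geq\;\max\{z+y+h/2,\;h/5\}.$$
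So every best response tends to $z+h$, uniformly. This proves the claim.

Revealing herself to one or both firms therefore yields at most $\max\{\mathbb Eu_i,\mathbb Eu_j\}+o(1)$. Her equilibrium payoff is at least $\mathbb E\max\{u_i,u_j\}$. The second expression exceeds the first by a uniform positive amount, because each firm sometimes makes the strictly better offer.

- For the edge of $i$, firm $j$'s offer is better by at least $\kappa y$ when it charges $y/2$. It is worse by at least $h/2$ when it charges $h$.
- For a bridge or center type, $|z|\leq3h/4$. Either firm's offer is better by at least $h/4-y$ when it charges $y$ and the other charges $h$.

Hence no deviation is profitable for small $\sigma$, and we have an equilibrium.

#### Step 6: Surplus

Only edge, bridge, and center types face random prices. We make their total mass less than $\eta$ by choosing the values of $y$ small. Their payoffs are nonnegative.

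A type in the base of $i$ receives at least
$$t_i-q_i=t_{(2)}+(w_i-\bar q_i)+y/4.$$
By Lemma 1(c), this exceeds her full-information payoff for small $\sigma$. All remaining types receive their full-information payoffs.

Step 4 preserves each base's mass and its integral of $w_i$. With $\tau$ and $\sigma$ small, Lemma 2 therefore shows that consumer surplus is at least
$$\mathbb E[t_{(2)}]+\sum_i\big(\mathbb E[w_i^+]-\Pi_i\big)-O(\eta)=CS^D-O(\eta).$$
Taking $\eta$ small relative to $\delta$ proves parts 1–3. Proposition 3 then gives the limit. ∎
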